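\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf A Short Proof of Existence, Uniqueness and Stability of Nash Equilibria for Uniformly Definite Differential Games with Density Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} Gou, Huang, Kang and Yao introduced differential games in which each of finitely many markets chooses a square integrable probability density, and the dynamics and payoffs are affine with bounded operator coefficients. This paper gives a short, self-contained proof of their main theorem. Under their uniform positive (respectively, negative) definiteness condition, the noncooperative Nash equilibrium (NNE) (respectively, the mixed Nash equilibrium, MNE) exists and is unique, is the limit of a thresholding iteration whose multipliers also converge, and is stable under perturbations of the coefficients and the constraints. Here an NNE is a solution of their variational inequality; for the weaker condition printed as their definition, an example shows that uniqueness fails. The proof rests on one elementary equivalence, which gives the multiplier explicitly, makes the iteration contractive and identifies its fixed points with the equilibria. It needs no backward operator equation, Lagrangian duality, a priori bound or convergence theory for moving convex sets.
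\end{minipage}
\end{center}

\section{Introduction}
Fix $a<b$, $0\le s<T$ and $N=\{1,\dots,n\}$. Our notation is as follows.
\begin{itemize}
\item $H=L^2([a,b],\R)$. Real numbers are identified with constant functions, and relations between functions hold almost everywhere.
\item $\ip{\cdot}{\cdot}$: the inner product of $H$ or $H^n$.
\item $\mathcal L(H^n)$: the bounded operators on $H^n$, with the operator norm; $\Id$ is an identity operator and $*$ denotes the adjoint. Spaces of continuous functions on $[s,T]$ carry the supremum norm.
\item $g^+=\max\{g,0\}$, taken componentwise if $g$ is a vector.
\item $U=\{u\in H: u\ge0,\ \int_a^bu\,dx=1\}$: the set of densities.
\end{itemize}

Cournot competition among infinitely many firms has been modelled by mean field games \citep{CS}. \citet{GHKY} proposed another model, in which the firms of a market are described by a density on the interval of production levels, and the densities drive a demand equation in $H$. Inside a market the firms either compete, which leads to the NNE, or cooperate, which leads to the MNE. Both problems give infinite-dimensional relatives of the differential variational inequalities of \citet{PS}.

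The main theorem of \citet{GHKY} is stated in parts, as their Theorems 3.5--3.8 and 4.1. Under a uniform definiteness condition, it asserts that each game has exactly one equilibrium, that a pointwise iteration with $n$ scalar multipliers converges to it, that these multipliers converge, and that the equilibrium and its payoffs are stable. Theorems \ref{thm:nne}, \ref{thm:stab} and \ref{thm:mne} below prove all of this under the same hypotheses and for the same step sizes. They also give a geometric rate for the multipliers and a Lipschitz rate for stability. One point of formulation must be fixed first. We take the NNE in the variational form with which \citet{GHKY} work. Their initial definition is strictly weaker, and uniqueness is false for it (Example \ref{ex}).

The original proof, the only one of the complete statement known to us, solves a backward operator-valued equation, applies the projection method, computes the projection through a Lagrangian problem and its localization, and treats stability by Gronwall's inequality and a priori bounds. One could also assemble a proof from general results: the theorem of \citet{LS}, a formula for the projection onto $U$, and perturbation theory for variational inequalities \citep{Mosco,Daf}. One would still have to control the moving constraint sets, the multipliers and the dependence on the dynamics. The present proof uses none of these results. Its tools are the intermediate value theorem, the Neumann series and the contraction principle, and it gains its brevity in three places.
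\begin{itemize}
\item For a density $u$, the equation $u=(\theta-\lambda)^+$ is equivalent to $\theta-u\le\lambda=\ip{\theta-u}{u}$. The inequality shows that thresholding is nonexpansive. The equality gives uniqueness and convergence of the multipliers. For $\theta=u-\epsilon V$, the inequality is the equilibrium condition itself.
\item A change of variables moves the perturbation of the constraints into the coefficients. Since we use only the open condition $\|\Id-\epsilon P\|<1$, stability then takes one inequality.
\item The dynamics enter through the inverse of a single operator. This gives both the affine form of the payoffs and its continuity in all the data.
\end{itemize}

Most of the ingredients have earlier sources. The contraction $\Id-\epsilon P$ goes back to \citet{Zar} and \citet{LS}, and comparing fixed points to obtain stability is the method of \citet{Daf}. Projection onto densities is familiar in statistics \citep{Gaj}. The work closest to our Lemma \ref{lem:key} is \citet[proof of Lemmas 1 and 2]{VS}, which, for $\theta$ a multiple of a density, contains the intermediate value argument and the computation behind the forward implication. On a finite simplex the equivalence is a form of the Karush--Kuhn--Tucker conditions \citep[see][]{WC}, and describing equilibria by comparison with the average payoff is standard in population games \citep{San}. The indicator test in \eqref{eq:point} and the idea of rescaling the constraints are taken from \citet{GHKY}. Our contribution is the shorter proof that results from using the equivalence in both directions with the multiplier kept explicit.

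Section 2 sets up the games and eliminates the dynamics. Sections 3 and 4 deal with the NNE and the MNE, respectively. Section 5 records the consequence for piecewise constant densities, and Section 6 concludes.

\section{Preliminaries}
The data of the games are $d=(A,B,E,F,G,f,\xi,\alpha)$, where
$$
A,B,E,F\in C([s,T],\mathcal L(H^n)),\quad G\in\mathcal L(H^n),\quad f\in C([s,T],H^n),\quad \xi,\alpha\in H^n,
$$
and $\|d\|$ is the sum of the eight norms. In \citet{GHKY} the operators $A,E,F,G$ are block diagonal, which we shall not need. For $u\in H^n$, the demand $X$ and the payoffs $V(u)$ are given by
\begin{equation}\label{eq:model}
X(t)=\xi+\int_s^t(AX+Bu+f)\,d\tau,\qquad V(u)=\alpha+\int_s^T(EX+Fu)\,dt+GX(T).
\end{equation}

\begin{lemma}\label{lem:aff}
For each $u\in H^n$, \eqref{eq:model} determines a unique $X\in C([s,T],H^n)$. Moreover $V(u)=Pu+Q$, where $(P,Q)\in\mathcal L(H^n)\times H^n$ is a locally Lipschitz function of $d$.
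\end{lemma}
\begin{proof}
Put
$$
KX=\int_s^{\cdot}AX\,d\tau,\quad Su=\int_s^{\cdot}Bu\,d\tau,\quad g=\xi+\int_s^{\cdot}f\,d\tau,\quad \Gamma X=\int_s^TEX\,dt+GX(T).
$$
Iterated integration gives $\|K^m\|\le(T-s)^m\|A\|^m/m!$ on $C([s,T],H^n)$, so $\Id-K$ has the inverse $\sum_{m\ge0}K^m$. The demand equation reads $(\Id-K)X=Su+g$. Hence it has a unique solution, and
$$
P=\Gamma(\Id-K)^{-1}S+\int_s^TF\,dt,\qquad Q=\alpha+\Gamma(\Id-K)^{-1}g.
$$
Each of $K,S,g,\Gamma$ is a bounded linear function of $d$, and multiplication and inversion of operators are locally Lipschitz.
\end{proof}

\begin{remark}
This is the pair $(P,Q)$ of \citet{GHKY}, who define it through the solution of $Y'=-E-YA$, $Y(T)=G$. Indeed, integrating $(YX)'=-EX+Y(Bu+f)$ gives their formulas $P=\int_s^T(YB+F)\,dt$ and $Q=\alpha+Y(s)\xi+\int_s^TYf\,dt$. We make no further use of $Y$.
\end{remark}

Let $C=C_1\times\dots\times C_n$ be a product of convex subsets of $H$. Except in the perturbed games, $C=U^n$.

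\begin{prob}\label{pr:nne}
Find an NNE, that is, a point $u\in C$ with
\begin{equation}\label{eq:vi}
\ip{(Pu+Q)_i}{z-u_i}\ge0,\quad\forall z\in C_i,\ \forall i\in N.
\end{equation}
\end{prob}

\begin{prob}\label{pr:mne}
Find an MNE, that is, a point $u\in C$ such that no market $i$ can increase $\ip{u_i}{V_i(u)}$ by changing $u_i$ alone within $C_i$.
\end{prob}

At an equilibrium $\widehat u$, one calls $V(\widehat u)$ the value function and $\ip{\widehat u}{V(\widehat u)}$ the optimal weighted aggregate payoffs (OWAP). For an arbitrary pair $(P,Q)$, we denote problem \eqref{eq:vi} by $\VI(P,Q,C)$. As $C$ is a product, \eqref{eq:vi} is the same as $\ip{Pu+Q}{Z-u}\ge0$ for all $Z\in C$. When $C=U^n$, it is also equivalent to
\begin{equation}\label{eq:point}
V_i(u)\ge\ip{V_i(u)}{u_i}\quad\text{a.e. on }[a,b],\quad\forall i\in N,
\end{equation}
where $V(u)=Pu+Q$. Indeed, integrating \eqref{eq:point} against $z$ gives \eqref{eq:vi}. If \eqref{eq:point} fails on a set of positive measure, the normalized indicator of that set violates \eqref{eq:vi}.

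Problem \ref{pr:nne} with $C=U^n$ is Problem 3.1, equivalently Problem 3.2, of \citet{GHKY}. Their initial definition of an NNE imposes \eqref{eq:point} only on $\{u_i>0\}$, and their Theorem 3.1 states that the two notions agree. Our NNEs satisfy that weaker condition, so existence carries over to it. The converse implication and uniqueness both fail.

\begin{example}\label{ex}
Let $n=1$, $[a,b]=[s,T]=[0,1]$ and $F=\Id$, and let all other data vanish. Then $V(u)=u$, and $P=\Id$ is uniformly positive definite. If $\Omega\subseteq[0,1]$ has measure $|\Omega|>0$ and $u$ is its normalized indicator, then $V(u)=1/|\Omega|=\ip{V(u)}{u}$ on $\Omega$. All these densities satisfy the weaker condition, whereas only $u=1$ satisfies \eqref{eq:point}.
\end{example}

\section{Unique Solvability and Stability for NNEs}
The arguments of this section apply to any pair $(P,Q)\in\mathcal L(H^n)\times H^n$, with $V(u)=Pu+Q$.

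\subsection{Unique Solvability for NNEs}
\begin{assumption}\label{as:pos}
For some $\epsilon_P>0$, we have $\ip{Pz}{z}\ge\epsilon_P\|z\|^2$ for all $z\in H^n$.
\end{assumption}

This assumption gives $\|z-\epsilon Pz\|^2\le(1-2\epsilon\epsilon_P+\epsilon^2\|P\|^2)\|z\|^2$ for $\epsilon>0$. Therefore
\begin{equation}\label{eq:q}
\|\Id-\epsilon P\|<1,\quad\forall\epsilon\in(0,2\epsilon_P\|P\|^{-2}).
\end{equation}
The next lemma contains everything we need about the density constraints.

\begin{lemma}\label{lem:key}
For $\theta\in H$, $u\in U$ and $\lambda\in\R$,
\begin{equation}\label{eq:key}
u=(\theta-\lambda)^+\quad\Longleftrightarrow\quad\theta-u\le\lambda=\ip{\theta-u}{u}.
\end{equation}
Each $\theta\in H$ has exactly one such pair $(u,\lambda)$, and the map $\Pi:\theta\mapsto u$ is nonexpansive.
\end{lemma}
\begin{proof}
Put $w=u-\theta+\lambda$. The left side of \eqref{eq:key} says that $\min\{u,w\}=0$. Since $\int_a^bu\,dx=1$, the right side says that $w\ge0$ and $\ip{w}{u}=0$. These statements are equivalent because $u\ge0$.

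The Lipschitz function $\lambda\mapsto\int_a^b(\theta-\lambda)^+dx$ tends to $+\infty$ as $\lambda\to-\infty$, and to $0$ as $\lambda\to+\infty$ by dominated convergence. It therefore takes the value $1$, so a pair exists. Integrating the inequality in \eqref{eq:key} against a density $v$ gives
\begin{equation}\label{eq:obtuse}
\ip{\theta-u}{v-u}\le0,\quad\forall v\in U.
\end{equation}
If $v$ belongs to a pair for $\eta\in H$, then likewise $\ip{\eta-v}{u-v}\le0$. Adding the two inequalities yields $\|u-v\|^2\le\ip{\theta-\eta}{u-v}$, whence $\|u-v\|\le\|\theta-\eta\|$. The case $\eta=\theta$ shows that $u$ is unique, and \eqref{eq:key} then determines $\lambda$.
\end{proof}

\begin{thm}\label{thm:nne}
Let $\epsilon>0$ satisfy $q=\|\Id-\epsilon P\|<1$. Under Assumption \ref{as:pos}, every $\epsilon\in(0,2\epsilon_P\|P\|^{-2})$ does so. Then $\VI(P,Q,U^n)$ has a unique solution $\widehat u$. For any $u^{(0)}\in H^n$, the conditions
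\begin{equation}\label{eq:iter}
u^{(m+1)}=\big(u^{(m)}-\epsilon(Pu^{(m)}+Q)-\lambda^{(m)}\big)^+\in U^n,\qquad\lambda^{(m)}\in\R^n,
\end{equation}
determine a unique sequence $(u^{(m)},\lambda^{(m)})$. It converges with error $O(q^m)$ to $(\widehat u,\widehat\lambda)$, where $\widehat\lambda_i=-\epsilon\ip{V_i(\widehat u)}{\widehat u_i}$. This limit is the only solution in $U^n\times\R^n$ of
\begin{equation}\label{eq:fix}
u=\big(u-\epsilon(Pu+Q)-\lambda\big)^+.
\end{equation}
\end{thm}
\begin{proof}
Let $M(u)=\Pi[(\Id-\epsilon P)u-\epsilon Q]$, with $\Pi$ acting componentwise. By Lemma \ref{lem:key}, $M$ is a $q$-contraction of $H^n$, and \eqref{eq:iter} is uniquely solvable with $u^{(m+1)}=M(u^{(m)})$. So $M$ has a unique fixed point $\widehat u$, and $\|u^{(m)}-\widehat u\|\le q^m\|u^{(0)}-\widehat u\|$.

For $u\in U^n$, taking $\theta=u_i-\epsilon V_i(u)$ in \eqref{eq:key} turns \eqref{eq:fix} into
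$$
-\epsilon V_i(u)\le\lambda_i=-\epsilon\ip{V_i(u)}{u_i},\quad\forall i\in N.
$$
This is \eqref{eq:point} together with the stated value of the multiplier. Thus the fixed points of $M$ are exactly the solutions of $\VI(P,Q,U^n)$, and $(\widehat u,\widehat\lambda)$ is the only solution of \eqref{eq:fix}. Finally, applying \eqref{eq:key} to \eqref{eq:iter} gives
\[
\lambda_i^{(m)}=\ip{u_i^{(m)}-u_i^{(m+1)}-\epsilon V_i(u^{(m)})}{u_i^{(m+1)}}=\widehat\lambda_i+O(q^m).\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{eq:obtuse}, $\|\theta-v\|^2\ge\|\theta-\Pi\theta\|^2+\|v-\Pi\theta\|^2$ for all $v\in U$. So $\Pi$ is the metric projection onto $U$, and \eqref{eq:iter} coincides with the projection iteration. This recovers Theorem 3.6 of \citet{GHKY}, with the signs of $Q$ and $\lambda$ read as in their Theorem 3.7.
\end{remark}

\subsection{Stability for NNEs}
The $k$-th perturbed game has data $d_k$ and the constraint set $U_k=U_{1k}\times\dots\times U_{nk}$, where
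$$
U_{ik}=\Big\{v\in H: v\ge\ell_{ik},\ \int_a^bv\,dx=\mu_{ik}\Big\},\qquad\ell_{ik},\mu_{ik}\in\R.
$$

\begin{assumption}\label{as:pert}
$\delta_k=\|d_k-d\|+\sum_{i\in N}(|\ell_{ik}|+|\mu_{ik}-1|)\to0$ as $k\to\infty$.
\end{assumption}

This includes the perturbations of \citet{GHKY}, in which $\mu_{ik}$ does not depend on $i$. By Lemma \ref{lem:aff}, the perturbed payoffs are $P_kv+Q_k$ with
\begin{equation}\label{eq:close}
\|P_k-P\|+\|Q_k-Q\|=O(\delta_k).
\end{equation}

\begin{thm}\label{thm:stab}
Let Assumptions \ref{as:pos} and \ref{as:pert} hold, and let $(P_k,Q_k)$ be any pairs satisfying \eqref{eq:close}. For all large $k$, $\VI(P_k,Q_k,U_k)$ has a unique solution $\widehat v_k$, and $\|\widehat v_k-\widehat u\|=O(\delta_k)$. In particular, the NNE, the value function and the OWAP of the perturbed games converge to those of the original game, with errors $O(\delta_k)$.
\end{thm}
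\begin{proof}
For large $k$, the numbers $r_{ik}=\mu_{ik}-(b-a)\ell_{ik}=1+O(\delta_k)$ are positive, and then $U_{ik}=\ell_{ik}+r_{ik}U$. Let $\ell_k=(\ell_{ik})_{i\in N}$ and $R_k=\diag(r_{1k},\dots,r_{nk})$. Dividing the $i$-th inequality by $r_{ik}$ shows that $\ell_k+R_kw$ solves $\VI(P_k,Q_k,U_k)$ if and only if $w$ solves $\VI(P_k',Q_k',U^n)$, where
$$
P_k'=P_kR_k=P+O(\delta_k),\qquad Q_k'=Q_k+P_k\ell_k=Q+O(\delta_k).
$$
Fix $\epsilon$ as in \eqref{eq:q}. Then $q_k=\|\Id-\epsilon P_k'\|\to\|\Id-\epsilon P\|<1$, so Theorem \ref{thm:nne} gives a unique solution $w_k$ for large $k$. Subtracting the fixed point equations of $w_k$ and $\widehat u$ and using that $\Pi$ is nonexpansive, we obtain
$$
\|w_k-\widehat u\|\le q_k\|w_k-\widehat u\|+\epsilon\|(P_k'-P)\widehat u+Q_k'-Q\|.
$$
Hence $w_k=\widehat u+O(\delta_k)$, and so $\widehat v_k=\ell_k+R_kw_k=\widehat u+O(\delta_k)$. Substituting this and \eqref{eq:close} into $P_k\widehat v_k+Q_k$ and $\ip{\widehat v_k}{P_k\widehat v_k+Q_k}$ proves the last assertion.
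\end{proof}

\begin{remark}
The change of variables in \citet{GHKY} divides by $\mu_{ik}$. The factor $r_{ik}$ is needed to obtain total mass $1$ when $\ell_{ik}\ne0$.
\end{remark}

\section{Unique Solvability and Stability for MNEs}
Write the operator of Lemma \ref{lem:aff} in blocks as $P=[P_{ij}]_{i,j\in N}$, and set
$$
\overline P=P+\diag(P_{11}^*,\dots,P_{nn}^*).
$$
This is the operator called $P$ in Section 4 of \citet{GHKY}. (The term printed there as $(B_{ii}Y_i)^*$ should be $B_{ii}^*Y_i^*$, as it is in their Problem 4.2.)

\begin{thm}\label{thm:mne}
Assume that $\ip{\overline Pz}{z}\le-\epsilon_P'\|z\|^2$ for some $\epsilon_P'>0$ and all $z\in H^n$, and let $\epsilon\in(0,2\epsilon_P'\|\overline P\|^{-2})$. Then there is exactly one MNE $\widehat u\in U^n$. For any $u^{(0)}\in H^n$, the conditions
$$
u^{(m+1)}=\big(u^{(m)}+\epsilon(\overline Pu^{(m)}+Q)-\lambda^{(m)}\big)^+\in U^n,\qquad\lambda^{(m)}\in\R^n,
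$$
determine a unique sequence, and $u^{(m)}\to\widehat u$ and $\lambda_i^{(m)}\to\epsilon\ip{(\overline P\widehat u+Q)_i}{\widehat u_i}$ geometrically. Under Assumption \ref{as:pert}, the $k$-th perturbed game has a unique MNE for all large $k$, and the MNE, the value function and the OWAP converge with errors $O(\delta_k)$.
\end{thm}
\begin{proof}
Replacing $u_i$ by $u_i+h$ changes $\ip{u_i}{V_i(u)}$ by
$$
\ip{(\overline Pu+Q)_i}{h}+\tfrac12\ip{\overline P_{ii}h}{h}.
$$
The second term is nonpositive, so every solution of $\VI(-\overline P,-Q,C)$ is an MNE on $C$. For the converse, take $h=t(z-u_i)$ with $z\in C_i$, divide by $t$ and let $t\downarrow0$. Theorem \ref{thm:nne} for the pair $(-\overline P,-Q)$ now gives existence, uniqueness and the claims about the iteration.

By \eqref{eq:close}, $\overline P_k=\overline P+O(\delta_k)$. For large $k$ this operator is therefore negative definite, and the MNEs of the perturbed game are the solutions of $\VI(-\overline P_k,-Q_k,U_k)$. Theorem \ref{thm:stab} gives a unique solution $\widehat v_k=\widehat u+O(\delta_k)$. The estimates for the value function and the OWAP follow by substitution, as before.
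\end{proof}

\section{The Piecewise Constant Case}
Let $s=T_0<\dots<T_l=T$. As in Section 5 of \citet{GHKY}, each period $[T_{j-1},T_j]$ has its own data, including a prescribed initial demand, and its own profile of densities in $U^n$. An NNE satisfies \eqref{eq:vi} in every period. At an MNE, each market maximizes the sum over all periods of $\ip{u_i}{V_i(u)}$, given the densities of the other markets.

\begin{cor}
If Assumption \ref{as:pos} (respectively, the definiteness condition of Theorem \ref{thm:mne}) holds in every period, then the piecewise constant NNE (respectively, MNE) exists and is unique. It is stable under perturbations satisfying Assumption \ref{as:pert} in every period.
\end{cor}
\begin{proof}
The payoffs of a period depend only on the densities of that period. A profile is thus an equilibrium if and only if it is one in each period, and Theorems \ref{thm:nne}, \ref{thm:stab} and \ref{thm:mne} apply period by period.
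\end{proof}

\section{Conclusions}
Under the definiteness conditions of \citet{GHKY}, and with the NNE in its variational form, the existence, uniqueness, computation and stability of both equilibria follow from the equivalence \eqref{eq:key} and one contraction. The same equivalence gives the limiting multiplier a meaning: for the NNE, $-\widehat\lambda_i/\epsilon$ is the average payoff in market $i$. The argument needs a strict contraction, so it does not address the semidefinite case left open in that paper.

\end{document}
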